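# Long auto-regressions of weakly locally stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariances of a weakly locally stationary process are within $RT^{-\alpha}$ of local stationary ones, at every lag. We ask how many past values can enter an autoregression before this approximation stops governing linear prediction. For local spectra with short memory we find the critical order, with its exact constant, in terms of the ground state energy of an Ising chain whose couplings are the local inverse autocovariances. Below this order the local Yule–Walker equations are valid, with a sharp error bound. Above it the process can be almost perfectly predictable, and beyond $3/2$ times it this can happen at all dates at once. In the Gaussian case we also find the minimax rate for estimating the prediction coefficients, jointly in the order and the sample size. It has three regimes and is attained with lag-dependent bandwidths.

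## 1. Introduction

A common way to forecast a slowly changing time series is to fit an autoregression to its recent past. Unless the series is itself autoregressive, a fixed order leaves an error that no amount of data removes. The order $d$ must then grow with the sample size $T$, and one needs to know how far it can go.

The asymptotic framework for such questions is due to Dahlhaus (1996), who extended Kolmogorov's prediction formula to processes with a smooth time varying spectral representation. Roueff and Sánchez-Pérez (2018) dispense with the representation. They only require each covariance to be within $RT^{-\alpha}$ of a local covariance, where $\alpha=\min(1,\beta)$ and $\beta$ is the smoothness in time of the local spectral density. For fixed $d$, they show that the best prediction coefficients are within $O(T^{-\alpha})$ of the local Yule–Walker solution. They estimate this solution at the rate $T^{-\beta/(2\beta+1)}$, which is optimal by Moulines, Priouret and Roueff (2005). Their constants grow exponentially with $d$.

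Later work lets $d$ diverge under further assumptions on the process. Kley, Preuß and Fryzlewicz (2019) keep the same definition, add geometric mixing, and prove consistency. Ding and Zhou (2023) allow a larger tolerance at long lags, but require the true covariances to decay polynomially and to be uniformly positive definite. Their approximation bound contains a term $d^2/T$. The order at which the covariance approximation itself ceases to be informative does not seem to have been sought, nor does the dependence on $d$ of the minimax rate over this class.

We determine both. First, we attach a *load* to each stretch of time. An autoregression over a window of load less than $1$ obeys the local theory with the sharp error $\sqrt d\,T^{-\alpha}$. For $\beta\ge1$ this covers orders proportional to $T$. Over a window of load $c>1$ the prediction error can vanish. For a class of spectra that includes all first order autoregressions, its smallest possible time average is exactly $(3-2c)_+$ times the local value.

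Second, we observe that the definition forces covariances at long lags to vary slowly in time. This changes the minimax rate. For $\beta\geq1$ and $d\ge\sqrt T$, the rate is that of the stationary problem.

Two ingredients come from other fields. Positive definiteness under entrywise perturbations was reduced to an optimization over signs by Rohn (1994). The constant $3/2$ is the one found by Bukh and Cox (2020) for $n+2$ nearly orthogonal vectors in $\mathbb R^n$.

Section 2 sets up the problem and defines the estimator. Section 3 states the results, and Section 4 specializes them to time varying autoregressive (TVAR) spectra. The proofs of the general results are in the appendices.

## 2. General setting

For a vector, $\|x\|$ and $\|x\|_1$ are the Euclidean and $\ell^1$ norms. For a possibly infinite matrix, $A'$ is the transpose, $\|A\|$ the spectral norm and $\|A\|_\infty$ the supremum of the absolute row sums. We put $\|A\|_*=\max(\|A\|_\infty,\|A'\|_\infty)$, so that $\|A\|\le\|A\|_*$. The two smallest eigenvalues of a symmetric matrix are $\mu_1\le\mu_2$. Time intervals are intervals of $\mathbb Z$, and vectors indexed by them are extended by zero.

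### 2.1. Main definitions

For $\beta=k+\beta_0$ with $k\in\mathbb N$ and $\beta_0\in(0,1]$, let
$$|g|_\beta=\max_{j\le k}\|g^{(j)}\|_\infty+\sup_{0<|u-v|<1}\frac{|g^{(k)}(u)-g^{(k)}(v)|}{|u-v|^{\beta_0}}.$$
We fix $\beta,R,f_->0$ and write
$$\alpha=\min(1,\beta),\qquad \varepsilon=RT^{-\alpha}.$$
A local spectral density $f(u,\lambda)$ is even and $2\pi$-periodic in $\lambda$. Its local covariance is $\gamma(u,\ell)=\int_{-\pi}^\pi e^{i\ell\lambda}f(u,\lambda)\,d\lambda$. We always assume the following.

**(M)** For all $\lambda$, we have $|f(\cdot,\lambda)|_\beta\le R$ and $f(\cdot,\lambda)\ge f_-$.

**Definition 2.1** (Roueff and Sánchez-Pérez, 2018). A centred array $(X_{t,T})_{t\in\mathbb Z,\,T\ge T_0}$ is weakly locally stationary with local spectral density $f$ if
$$|\operatorname{cov}(X_{t,T},X_{t-\ell,T})-\gamma(t/T,\ell)|\le\varepsilon\qquad\text{for all }t,\ell\in\mathbb Z,\ T\ge T_0.\tag{2.1}$$
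We denote by $\mathcal W(f)$ the set of these arrays, with $T_0$ arbitrary.

We often drop the index $T$. We write $\Sigma(t,s)=\operatorname{cov}(X_t,X_s)$, and $\Sigma_I$ for the restriction of $\Sigma$ to $I\times I$.

**Example 1.** Let $Z$ and $Y_t$, $t\in\mathbb Z$, be independent standard normal variables. Cut $\mathbb Z$ into blocks of length $n\ge1/(2\varepsilon)$ and set $X_t=Y_t-\bar Y_t+Z/\sqrt{2n}$, where $\bar Y_t$ is the mean of $Y$ over the block containing $t$. Every entry of $\Sigma-\mathrm{Id}$ equals $\pm1/(2n)$, so (2.1) holds with the spectral density of white noise. Yet all block sums are equal, so any two blocks satisfy an exact linear relation.

Condition (2.1) also constrains $f$. Put
$$\rho_\ell=|\ell|^\alpha\sup_{u\ne v}\frac{|\gamma(u,\ell)-\gamma(v,\ell)|}{|u-v|^\alpha}.$$

**Lemma 2.2.** *If $\mathcal W(f)$ contains an array with $T_0=1$, then $\sup_\ell\rho_\ell\le C_\alpha R$, where $C_\alpha$ depends only on $\alpha$. If $\beta\ge1$ and $\mathcal W(f)\neq\emptyset$, then $\sup_\ell\rho_\ell\le2R$.*

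The proof is in Appendix C.1.

### 2.2. Statement of the problem

Let
$$v^*_{t,T}(d)=\min_{\theta\in\mathbb R^d}\mathbb E\Big(X_{t,T}-\sum_{j=1}^d\theta_jX_{t-j,T}\Big)^2,$$
and let $\theta^*_{t,T}(d)$ be a minimizer. Denote by $v_u(d)$ and $\theta_u(d)$ the same quantities for a stationary process with covariance $\gamma(u,\cdot)$. As $d\to\infty$, $v_u(d)$ decreases to the value given by Kolmogorov's formula, which is at least $2\pi f_-$.

We ask for which orders $d$ the pair $(\theta_{t/T},v_{t/T})$ approximates $(\theta^*_{t,T},v^*_{t,T})$ over the whole of $\mathcal W(f)$. We then ask how well $\theta_1(d)$, the local vector at the end of the sample, can be estimated from $X_{1,T},\dots,X_{T,T}$.

### 2.3. Yule–Walker estimate with lag-dependent bandwidths

Let $d\le T/2$ and define
$$M_1=(T^{2\beta}d)^{\frac1{2\beta+1}},\qquad M_2=(Td)^{\frac{2\alpha}{2\alpha+1}},\qquad M=\min\{T,\ T^{2\alpha},\ \max(M_1,M_2)\}.\tag{2.2}$$
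For $0\le\ell\le d$, let the bandwidth $n_\ell$ be the integer part of
$$\min(T/2,M_1)\ \text{ if }M_1\ge M_2,\qquad \min\Big(T/2,\,(T(\ell+1))^{\frac{2\alpha}{2\alpha+1}}\Big)\ \text{ otherwise.}$$

For $n>k$, let $(h_{n,i})_{0\le i<n}$ be the least norm solution of the equations $\sum_ih_{n,i}(i/n)^j=\mathbb 1_{\{j=0\}}$, $0\le j\le k$. These are the usual local polynomial weights. They satisfy $|h_{n,i}|\le C_k/n$, because the normalized Gram matrix of the system converges to the Hilbert matrix. Set
$$\widehat\gamma(\ell)=\sum_{0\le i<n_\ell}h_{n_\ell,i}\,X_{T-i,T}X_{T-i-\ell,T}.$$

Let $\widetilde\gamma$ be the Euclidean projection of $(\widehat\gamma(\ell))_{0\le\ell\le d}$ on the compact convex set of covariances at lags $0,\dots,d$ of even spectral densities with values in $[f_-,R]$. The estimator $\widetilde\theta$ solves the Yule–Walker equations of order $d$ for $\widetilde\gamma$.

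## 3. Main results in the general framework

### 3.1. Additional notation and assumptions

The results on the critical order use the following assumption. It concerns $f$ only, and puts no decay or mixing condition on the array.

**(S)** With $g_\ell=|\gamma(\cdot,\ell)|_\alpha$, we have $\sum_\ell(1+|\ell|)^\alpha g_\ell<\infty$ and $\sup_\ell\rho_\ell<2R$.

For $\beta\ge1$, the second condition only excludes equality in Lemma 2.2. Under (S) we take the continuous version of $f(u,\cdot)$ and put $w(u)=2\pi\min_\lambda f(u,\lambda)$. The local inverse autocovariances are
$$\gamma^-(u,\ell)=\frac1{4\pi^2}\int_{-\pi}^\pi\frac{e^{i\ell\lambda}}{f(u,\lambda)}\,d\lambda .$$
Define
$$J(u)=\lim_{n\to\infty}\frac1n\max_{s\in\{-1,1\}^n}\sum_{i,j=1}^n\gamma^-(u,i-j)s_is_j.\tag{3.1}$$
The limit exists by Lemma A.1. Thus $-J(u)$ is the ground state energy per site of the Ising chain with couplings $\gamma^-(u,\cdot)$.

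The eigenvalue bounds for Toeplitz matrices give $1/(2\pi R)\le J\le1/w$. We have $J=1/w$ under the following condition, as one sees by taking $s_j=1$, $\sqrt2\cos(\pi j/2+\pi/4)$ or $(-1)^j$.

**(F)** For every $u$, the function $f(u,\cdot)$ attains its minimum at $0$, $\pi/2$ or $\pi$.

The *load* of a set of dates $I$ is
$$m(I)=\varepsilon\sum_{t\in I}J(t/T).$$
For $c>0$ and large $T$, let $d_{t,T}(c)$ be the largest $d$ such that $m([t-d,t])\le c$. If $\beta<1$, then
$$d_{t,T}(c)\sim\frac{c\,T^\beta}{R\,J(t/T)}.$$
If $\beta\ge1$, then $d=d_{t,T}(c)$ is of order $T$ and $R\int_{(t-d)/T}^{t/T}J\to c$.

### 3.2. The critical order

**Theorem 3.1.** *Suppose that (M) and (S) hold.*

*(i) Let $c<1$. There are $C$ and $T_1$, depending only on $f,\beta,R,c$, such that for every array in $\mathcal W(f)$, all $T\ge\max(T_0,T_1)$, $t\in\mathbb Z$ and $1\le d\le d_{t,T}(c)$,*
$$\|\theta^*_{t,T}(d)-\theta_{t/T}(d)\|\le C\sqrt d\,T^{-\alpha},\qquad|v^*_{t,T}(d)-v_{t/T}(d)|\le CT^{-\alpha}.$$

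*(ii) Let $c>1$ and let $(t_T)$ be any sequence of dates. Some Gaussian array in $\mathcal W(f)$ satisfies $v^*_{t_T,T}(d_{t_T,T}(c))\le e^{-T}$ for all large $T$.*

*(iii) Let $c>3/2$. Some Gaussian array in $\mathcal W(f)$ satisfies $\sup_{t\in\mathbb Z}v^*_{t,T}(d_{t,T}(c))\le e^{-T}$ for all large $T$.*

For instance, take $\beta\ge1$ and predict $X_{T+1}$ from the whole sample. The local error is guaranteed if $R\int_0^1J<1$, while the error can tend to zero if $R\int_0^1J>1$.

To describe what happens between the loads $1$ and $3/2$, consider the smallest possible average of the relative prediction error,
$$V(c)=\inf_{\mathcal W(f)}\ \liminf_{T\to\infty}\ \liminf_{N\to\infty}\ \sum_{t=1}^N\frac{m(\{t\})}{m([1,N])}\,\frac{v^*_{t,T}(d_{t,T}(c))}{v_{t/T}(d_{t,T}(c))}.$$

**Theorem 3.2.** *Suppose that (M) and (S) hold. Then $V(c)=1$ for $c\le1$, and for $c>1$,*
$$\Big(\frac{4-\pi c}{4-\pi}\Big)_+\le V(c)\le(3-2c)_+ .$$
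*If (F) also holds, then $V(c)=(3-2c)_+$ for all $c>1$.*

Under (F), the constant $3/2$ in Theorem 3.1(iii) is therefore optimal. Without (F), we do not know the exact value of $V$ on $(1,3/2)$.

The extremal arrays have nearly singular covariance matrices. Excluding this squares the critical order.

**Theorem 3.3.** *Suppose that (M) and (S) hold. There is $C$, depending only on $f,\beta,R$, with the following properties.*

*(i) If an array in $\mathcal W(f)$ satisfies $\Sigma\succeq\kappa\,\mathrm{Id}$ with $\kappa>0$, then for all $t$ and $d$,*
$$\|\theta^*_{t,T}(d)-\theta_{t/T}(d)\|\le C\kappa^{-1}\sqrt d\,T^{-\alpha},\qquad |v^*_{t,T}(d)-v_{t/T}(d)|\le C\big(T^{-\alpha}+\kappa^{-1}dT^{-2\alpha}\big).$$

*(ii) Given $t=t_T$ and $d=d_T\to\infty$, put $\Delta=\min(1,dT^{-2\alpha})$. Some Gaussian array in $\mathcal W(f)$ with $\Sigma\succeq\pi f_-\mathrm{Id}$ satisfies, for large $T$,*
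$$\|\theta^*_{t,T}(d)-\theta_{t/T}(d)\|^2\ge\Delta/C,\qquad v_{t/T}(d)-v^*_{t,T}(d)\ge\Delta/C-CT^{-\alpha}.$$

In particular the rate $\sqrt d\,T^{-\alpha}$ in Theorem 3.1(i) cannot be improved. Moreover, regression on the whole sample has the local prediction error for all uniformly positive definite arrays if and only if $\beta>1/2$.

Theorems 3.1–3.3 are proved in Appendix B.

### 3.3. Bounds of the estimation risk

Assumption (S) is not used here. Fix $a_+>1$ and suppose that $f_-<R$. Let $\mathcal G_d$ be the class of Gaussian arrays with $T_0=1$ that belong to $\mathcal W(f)$ for some $f$ satisfying (M) and
$$\sup_\lambda\Big|1-\sum_{j=1}^d(\theta_1(d))_j\,e^{ij\lambda}\Big|\le a_+.\tag{3.2}$$
For fixed $d$, condition (3.2) is automatic with $a_+=2^d$. For a given $f$ satisfying (S), it holds with one constant for all $d$, by (A.4) below.

**Theorem 3.4.** *There are $C$ and $T_1$, depending only on $\beta,R,f_-,a_+$, such that for $T\ge T_1$ and $1\le d\le T/2$, with $M$ as in (2.2),*
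$$\sup_{\mathcal G_d}\mathbb E\|\widetilde\theta-\theta_1(d)\|^2\le C\,\frac dM.$$
*If moreover $d\log^2(ed)\le M$, then every estimator $\widehat\theta$ based on $X_{1,T},\dots,X_{T,T}$ satisfies*
$$\sup_{\mathcal G_d}\mathbb E\|\widehat\theta-\theta_1(d)\|^2\ge\frac1C\,\frac dM.$$

The proof is in Appendix C. For $\beta\ge1$ the rate reads
$$\frac dM=\begin{cases}(d/T)^{2\beta/(2\beta+1)}&\text{if } d\le T^{(2\beta-2)/(4\beta-1)},\\ (d/T^2)^{1/3}&\text{if }T^{(2\beta-2)/(4\beta-1)}\le d\le\sqrt T,\\ d/T&\text{if }d\ge\sqrt T.\end{cases}$$
The first line extends the rate known for fixed $d$. The other two are faster than that extension and do not depend on $\beta$. In the estimation of evolutionary spectra, joint regularity in time and frequency is usually postulated, as in Neumann and von Sachs (1997). Here the regularity responsible for the gain follows from (2.1), through Lemma 2.2.

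## 4. Application to TVAR spectra

Let $\vartheta_1,\dots,\vartheta_p$ and $\sigma$ be real functions with finite norm $|\cdot|_\beta$, and let $\inf\sigma>0$. Suppose that, for some $\delta<1$ and all $u$, the polynomial $\vartheta(z;u)=1-\sum_j\vartheta_j(u)z^j$ has no zero in $|z|<1/\delta$. The associated local spectral density is
$$f(u,\lambda)=\frac{\sigma^2(u)}{2\pi}\,|\vartheta(e^{-i\lambda};u)|^{-2}.$$

**Corollary 4.1.** *This density satisfies (M) and (S) for some $f_->0$ and all large $R$, so Theorems 3.1–3.3 apply, with*
$$J(u)=\frac1{\sigma^2(u)}\lim_{n\to\infty}\frac1n\max_{s\in\{-1,1\}^n}\sum_{t=p+1}^n\Big(s_t-\sum_{j=1}^p\vartheta_j(u)s_{t-j}\Big)^2.$$
*For $p=1$, we have $J=(1+|\vartheta_1|)^2/\sigma^2$ and $V(c)=\min\{1,(3-2c)_+\}$. For $p=2$,*
$$J=\sigma^{-2}\max\big\{(1-\vartheta_2+|\vartheta_1|)^2,\ \vartheta_1^2+(1+\vartheta_2)^2\big\}.$$

*Proof.* On a fixed annulus around the unit circle, $\sigma^2(u)/(\vartheta(z;u)\vartheta(1/z;u))$ is analytic in $z$ and has bounded Hölder norm in $u$. By Cauchy's formula $g_\ell$ decays geometrically, and (M) and (S) follow. The expression of $J$ holds because $1/(2\pi f)=|\vartheta|^2/\sigma^2$. For $p=1$, condition (F) holds.

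For $p=2$, up to boundary terms, the average in the display equals
$$1+\vartheta_1^2+\vartheta_2^2-2\vartheta_1(1-\vartheta_2)r_1-2\vartheta_2r_2,$$
where $r_j$ is the average of $s_ts_{t-j}$. Since $(s_t\pm s_{t-1})(s_{t-2}\pm s_{t-1})\ge0$, the pair $(r_1,r_2)$ lies asymptotically in the triangle with vertices $(\pm1,1)$ and $(0,-1)$. The three sign sequences displayed before (F) attain these vertices. ∎

For example, $\vartheta_1=\vartheta_2=0.4$ and $\sigma=1$ give $J=2.12$ and $1/w=2.156$. The critical constant is thus not in general given by the minimum of the spectrum.

## Appendix A. Useful lemmas

In Appendices A and B we assume (M) and (S). Constants may depend on $f,\beta,R$. The symbol $o(1)$ refers to $T\to\infty$, uniformly in the dates and in the array. Define the symmetric matrix
$$K(t,s)=\tfrac12\{\gamma(t/T,t-s)+\gamma(s/T,t-s)\}.$$
Applying (2.1) at both $t$ and $s$, and using the definition of $\rho_\ell$, we get
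$$|\Sigma(t,s)-K(t,s)|\le\varepsilon,\qquad|K(t,s)-\gamma(t/T,t-s)|\le\frac{\rho_{t-s}}{2R}\,\varepsilon.\tag{A.1}$$

The first lemma inverts $K$ by inverting the local spectrum, an idea that goes back to Dahlhaus (1996).

**Lemma A.1.** *The limit (3.1) exists uniformly in $u$, and $J$ is uniformly continuous. Moreover:*

*(i) We have $\|K\|_*\le\sum_\ell g_\ell$ and $K\succeq\operatorname{diag}(w(t/T))-o(1)\mathrm{Id}$.*

*(ii) The matrices $B_L(t,s)=\gamma^-(t/T,t-s)\mathbb 1_{\{|t-s|\le L\}}$ satisfy*
$$\sup_L\limsup_T\|B_L\|_*<\infty,\qquad\lim_{L\to\infty}\limsup_T\|KB_L-\mathrm{Id}\|_*=0.$$

*(iii) Uniformly over intervals $I$ with $m(I)\le2$,*
$$\varepsilon\max_{s\in\{-1,1\}^I}s'K^{-1}s=m(I)+o(1),$$
*where $K^{-1}$ is the inverse on $\ell^2(\mathbb Z)$.*

*Proof.* By (S), the map $u\mapsto\gamma(u,\cdot)$ is uniformly continuous into the convolution algebra $\ell^1(\mathbb Z)$, and its range has compact closure. Every element of this closure has Fourier transform at least $2\pi f_-$.

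Fix $\eta>0$, and let $q(u,\cdot)$ have Fourier transform $(2\pi f(u,\cdot)-w(u)+\eta)^{1/2}$. By the Wiener–Lévy theorem and the continuity of the holomorphic functional calculus, $\gamma^-(u,\cdot)$ and $q(u,\cdot)$ are images of $\gamma(u,\cdot)$ under continuous maps from this compact set to $\ell^1$. Hence they are bounded in $\ell^1$, are uniformly continuous in $u$, and have uniformly small tails.

For a function $x(u,\ell)$, let $[x](t,s)=x(t/T,t-s)$, and let $x_L$ be the truncation of $x$ to $|\ell|\le L$. Suppose that $x,y$ are bounded, uniformly continuous in $u$, even in $\ell$, and supported on finitely many lags. Then, entry by entry and hence in the norm $\|\cdot\|_*$,
$$[x][y]=[x*y]+o(1),\qquad[x]'=[x]+o(1).$$
Consequently $\|[x]\|_*\le\sup_u\|x(u,\cdot)\|_1+o(1)$. We also have $\|K-[\gamma_L]\|_*\le\sum_{|\ell|>L}g_\ell+o(1)$.

As $L\to\infty$, $\gamma_L*\gamma_L^-$ tends to the unit of $\ell^1$, uniformly in $u$. This proves (ii). In the same way, for $L$ and then $T$ large,
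$$\big\|K-\operatorname{diag}(w(t/T))+\eta\,\mathrm{Id}-[q_L]'[q_L]\big\|_*\le\eta.$$
Since $\eta$ is arbitrary, the lower bound in (i) follows. The norm bound in (i) is immediate.

Let $H_n(u)$ be the maximum in (3.1), and put
$$e_n=\sup_u\sum_\ell\min(1,|\ell|/n)\,|\gamma^-(u,\ell)|,$$
so that $e_n\to0$. Cut $\{1,\dots,N\}$ into pieces of length $n$ and a remainder. Deleting the remainder and the couplings between pieces changes the quadratic form by at most $Ne_n+O(n)$. Thus $|H_N/N-H_n/n|\le e_n+O(n/N)$. So the limit exists, $|J-H_n/n|\le e_n$, and $J$ is uniformly continuous.

For (iii), note that $\varepsilon|I|$ is bounded. Cut $I$ in the same way in the form $s'B_Ls$, freeze $u$ on each piece, and restore the lags beyond $L$. This gives
$$\Big|\varepsilon\max_ss'B_Ls-m(I)\Big|\le C\Big(e_n+\sup_u\sum_{|\ell|>L}|\gamma^-(u,\ell)|\Big)+o(1).$$
By (i), $\|K^{-1}-B_L\|\le C\|KB_L-\mathrm{Id}\|$ for large $T$. Let $T$, then $n$ and $L$, tend to infinity. ∎

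Put $c_*=3/2$ if (F) holds and $c_*=4/\pi$ otherwise.

**Lemma A.2.** *For every $\eta>0$ there is $\kappa>0$ such that, for large $T$, every array in $\mathcal W(f)$ and every interval $I$,*

*(i) $m(I)\le1-\eta$ implies $\mu_1(\Sigma_I)\ge\kappa$;*

*(ii) $m(I)\le c_*-\eta$ and $|I|\ge2$ imply $\mu_2(\Sigma_I)\ge\kappa$.*

*Proof.* Let $a$ be supported in $I$, and let $s\in\{-1,1\}^I$ satisfy $s'a=\|a\|_1$. By the Cauchy–Schwarz inequality and Lemma A.1(iii),
$$\varepsilon\|a\|_1^2\le\varepsilon\,(s'K^{-1}s)(a'Ka)\le(m(I)+o(1))\,a'Ka.\tag{A.2}$$
By (A.1), $a'\Sigma a\ge(1-m(I)-o(1))\,a'Ka$. With Lemma A.1(i), this proves (i).

For (ii), let $W$ be an $I\times2$ matrix whose columns span the first two eigenvectors of $\Sigma_I$, and let $z_t\in\mathbb R^2$ be its rows. Then
$$\mu_2(\Sigma_I)\operatorname{tr}W'W\ \ge\ \operatorname{tr}W'\Sigma W\ \ge\ \operatorname{tr}W'KW-\varepsilon\sum_{s,t}|\langle z_s,z_t\rangle|.\tag{A.3}$$
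In both normalizations below, $\operatorname{tr}W'W$ is bounded and $\operatorname{tr}W'KW\ge2-o(1)$. It therefore suffices to bound the last term by $2m(I)/c_*+o(1)$.

In the general case, normalize $W$ so that $W'KW$ is the identity. By (A.2), $\sum_s|\langle z_s,x\rangle|\le D\|x\|$ for all $x\in\mathbb R^2$, with $\varepsilon D^2=m(I)+o(1)$. Averaging over the unit circle gives $\sum_s\|z_s\|\le\pi D/2$. Hence $\sum_{s,t}|\langle z_s,z_t\rangle|\le\pi D^2/2$, as required.

Under (F), normalize $W$ so that $W'\operatorname{diag}(w(t/T))W$ is the identity. As $J=1/w$, we can write $z_t=J(t/T)^{1/2}r_t(\cos\phi_t,\sin\phi_t)$ with
$$r_t\ge0,\qquad\sum_tr_t^2=2,\qquad\sum_tr_t^2e^{2i\phi_t}=0.$$
Put $y_t=m(\{t\})^{1/2}r_t$. We must show that
$$\sum_{s,t}y_sy_t|\cos(\phi_s-\phi_t)|\le\tfrac43m(I).$$
This is a form of the bound $4/3$ on two-dimensional projection constants, due to Chalmers and Lewicki (2010). We include a short argument in the spirit of Bukh and Cox (2020) and Deręgowska and Lewandowska (2023). With $x=|\cos\phi|$,
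$$\tfrac23+\tfrac7{18}\cos2\phi-\tfrac1{18}\cos4\phi-x=\tfrac19(1-x)(2+x)(2x-1)^2\ge0.$$
The double sum is thus at most $\frac23(\sum y_t)^2+\frac7{18}|\sum y_te^{2i\phi_t}|^2$. The vectors $(r_t/\sqrt2)$ and $(r_te^{2i\phi_t}/\sqrt2)$ are orthonormal, so Bessel's inequality gives $(\sum y_t)^2+|\sum y_te^{2i\phi_t}|^2\le2m(I)$. The bound follows. ∎

For the last lemma, fix $t$ and $d$, and let $(a_0,\dots,a_d)=(1,-\theta_{t/T}(d)')$. Put $U=\sum_ia_iX_{t-i}$ and $r=(\operatorname{cov}(U,X_{t-j}))_{1\le j\le d}$. Let $\Sigma_-$ be the covariance matrix of $(X_{t-1},\dots,X_{t-d})$.

**Lemma A.3.** *Uniformly in $t$, $d$ and the array, $v^*_{t,T}(d)\le\mathbb EU^2=v_{t/T}(d)+O(\varepsilon)$ and*
$$r_j=\sum_{i=0}^da_i(\Sigma-K)(t-i,t-j)+r^0_j,\qquad\|r^0\|=O(\varepsilon),\qquad\|r\|=O(\varepsilon\sqrt d).$$
*If $\Sigma_-$ is invertible, then $\theta^*_{t,T}(d)-\theta_{t/T}(d)=\Sigma_-^{-1}r$ and $v^*_{t,T}(d)=\mathbb EU^2-r'\Sigma_-^{-1}r$.*

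*Proof.* Let $\ell^1_\alpha$ be the $\ell^1$ space with weight $(1+|\ell|)^\alpha$. We use the inequality of Baxter (1963): if a sequence in $\ell^1_\alpha$ has a strictly positive Fourier transform, then the inverses of its finite Toeplitz sections are bounded on $\ell^1_\alpha$, uniformly in their size. By a Neumann series, this bound is locally uniform in the sequence. By (S), the sequences $\gamma(u,\cdot)$ have compact closure in $\ell^1_\alpha$. Therefore
$$\sup_{u,d}\sum_{j=1}^d(1+j)^\alpha|(\theta_u(d))_j|<\infty.\tag{A.4}$$

For $i,j\ge0$ we have
$$|K(t-i,t-j)-\gamma(t/T,i-j)|\le g_{i-j}\,(2i^\alpha+|i-j|^\alpha)\,T^{-\alpha}.$$
Multiplied by $|a_i|$ and summed over $i$ and $j$, this is $O(\varepsilon)$, by (S) and (A.4). The local Yule–Walker equations say that $\sum_ia_i\gamma(t/T,i-j)$ equals $v_{t/T}(d)$ for $j=0$ and vanishes for $1\le j\le d$. Together with (A.1) and $\|a\|_1=O(1)$, this gives the estimates. The last two identities express the regression of $U$ on $X_{t-1},\dots,X_{t-d}$. ∎

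## Appendix B. Proofs of the results on the critical order

### B.1. Proof of Theorems 3.1(i) and 3.3

Theorem 3.3(i) follows from Lemma A.3. So does Theorem 3.1(i), by Lemma A.2(i) and because $d_{t,T}(c)=O(1/\varepsilon)$.

For Theorem 3.3(ii), let $e=\eta\min(T^{-\alpha},d^{-1/2})$. Let $E(t,t-j)=E(t-j,t)=e$ for $1\le j\le d$, and let $E$ vanish elsewhere. Then $\|E\|=e\sqrt d\le\eta$. For a small fixed $\eta$ and large $T$, Lemma A.1(i) shows that $\Sigma=K+E$ is bounded and satisfies $\Sigma\succeq\pi f_-\mathrm{Id}$. It satisfies (2.1) by the second bound in (A.1) and (S).

For the Gaussian sequence with this covariance, Lemma A.3 gives $r_j=e+r_j^0$. As $d\to\infty$, we get $\|r\|^2\ge e^2d/4=\eta^2\Delta/4$ for large $T$. Finally,
$$\|\Sigma_-^{-1}r\|\ge\|r\|/\|\Sigma\|,\qquad r'\Sigma_-^{-1}r\ge\|r\|^2/\|\Sigma\|,$$
and Lemma A.3 gives both claims. ∎

### B.2. A predictable array

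We first extend Example 1 to a general $f$. We then perturb its linear relations so that they encode the future.

**Proposition B.1.** *Let $b=1/2+\eta$ with $0<\eta\le1/2$. For each $T$, partition $\mathbb Z$ into consecutive intervals $I_k$, $k\in\mathbb Z$, with $m(I_k)=b+O(\varepsilon)$. For large $T$, there is a centred Gaussian sequence satisfying (2.1) such that $v^*_{t,T}(d)\le e^{-T}$ whenever $[t-d,t-1]$ contains two consecutive intervals $I_{k-1}$ and $I_k$.*

*Proof.* Let $\zeta>0$ be small. The constants in $O(\cdot)$ below do not depend on $\zeta$, provided that $T$ is large enough given $\zeta$. By Lemma A.1(ii), choose $L$ such that $B=B_L$ satisfies $\|KB-\mathrm{Id}\|_*\le\zeta$ for large $T$.

*Step 1: the signs.* Take a maximizer in Lemma A.1(iii) for $I_k$, set its first and last $L$ entries to zero, and call the result $s_k$. Then $Bs_k$ is supported in $I_k$, and
$$\varepsilon\,s_k'Bs_k=b+O(\zeta).$$
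Let $S$ be the matrix with columns $s_k$. Put $A=BS$ and $\xi=S\mathbf 1$, where $\mathbf 1$ is the constant sequence. Then $\|S\|_\infty=1$, $\|A'\|_\infty=O(1/\varepsilon)$, and $A'S$ is diagonal. Define
$$E=\frac{\varepsilon}{2b}\,(\xi\xi'-2SS').$$
Each entry of $\xi\xi'-2SS'$ equals $\pm\xi_t\xi_s$, so $|E(t,s)|\le\varepsilon/(2b)\le(1-\eta)\varepsilon$.

By (S), $\rho_\ell\to0$. Choose $L_0$ such that $\rho_\ell\le\eta R$ for $|\ell|>L_0$. Let $E_0$ be the restriction of $E$ to $|t-s|\le L_0$, and put $\widetilde K=K-E_0$. Since $\|E_0\|_*\to0$, the matrix $\widetilde K$ is a covariance for large $T$, and $\|\widetilde KB-\mathrm{Id}\|_*\le2\zeta$.

*Step 2: exact linear relations.* Put $P=\widetilde KA$ and $G=A'P$. In the norm $\|\cdot\|_\infty$,
$$P=S+O(\zeta),\qquad G=A'S+A'(P-S)=\frac b\varepsilon\,(\mathrm{Id}+O(\zeta)).$$
So $G$ is invertible, and $Q=PG^{-1}$ satisfies
$$A'Q=\mathrm{Id},\qquad Q=\frac\varepsilon b\,(S+O(\zeta)).$$

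Let $Y$ be centred Gaussian with covariance $\widetilde K$, and let $Z$ be an independent centred normal variable of variance $b/(2\varepsilon)$. Let $\mathcal B$ be the Banach space of $L^2$-bounded sequences with terms in the Gaussian space spanned by $Y$ and $Z$. Matrices with finite norm $\|\cdot\|_\infty$ act on $\mathcal B$. Set
$$X^0=Y-QA'Y+Q\mathbf 1Z,\qquad\text{so that}\qquad A'X^0=\mathbf 1Z.$$
Entry by entry, the covariance of $X^0$ is
$$\widetilde K-QP'+\frac b{2\varepsilon}(Q\mathbf 1)(Q\mathbf 1)'=K+(E-E_0)+O(\zeta\varepsilon).$$
By the second bound in (A.1), its $(t,s)$ entry differs from $\gamma(t/T,t-s)$ by at most
$$\Big(\frac{\sup_\ell\rho_\ell}{2R}+O(\zeta)\Big)\varepsilon\ \text{ if }|t-s|\le L_0,\qquad\Big(1-\frac\eta2+O(\zeta)\Big)\varepsilon\ \text{ otherwise.}$$
Fix $\zeta$ so small that both factors are less than $1$. Then $X^0$ satisfies (2.1) with a margin that is uniform in $t$ and $\ell$.

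*Step 3: encoding the future.* Let $\tau_k=\max I_k$ and $0<\omega<1/2$. Define an operator of norm at most $1$ on $\mathcal B$ by
$$(\Psi x)_k=\sum_{j\ge1}\omega^jx_{\tau_k+j}.$$
For small $\delta>0$, the equation $X=X^0+\delta Q\Psi X$ has a unique solution in $\mathcal B$, which tends to $X^0$ as $\delta\to0$. Fix $\delta>0$ so small that $X$ satisfies (2.1). Applying $A'$ gives
$$A'X=\mathbf 1Z+\delta\,\Psi X.$$

Let $\mathcal H$ be the span of the $X_s$ with $s\in I_{k-1}\cup I_k$. It contains $(A'X)_{k-1}$ and $(A'X)_k$, hence also $(\Psi X)_k-(\Psi X)_{k-1}$. By the definition of $\Psi$, it contains $(\Psi X)_{k-1}-\omega^{|I_k|}(\Psi X)_k$ as well. Adding these two elements shows that $(\Psi X)_k\in\mathcal H$.

Now suppose that $[t-d,t-1]\supset I_{k-1}\cup I_k$. Remove from $(\Psi X)_k$ its terms with dates before $t$, and divide by $\omega^{t-\tau_k}$. We find that
$$X_t+\sum_{j\ge1}\omega^jX_{t+j}\in\operatorname{span}(X_{t-d},\dots,X_{t-1}).$$
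Hence $v^*_{t,T}(d)\le4\omega^2\sup_s\mathbb EX_s^2\le4\omega^2(2\pi+1)R$. It remains to choose $\omega$, before $\delta$, so that this is at most $e^{-T}$. ∎

### B.3. Proof of Theorems 3.1(ii), 3.1(iii) and 3.2

Each date has load of order $\varepsilon$. Partitions as in Proposition B.1 therefore exist, with one endpoint prescribed. For Theorem 3.1(ii), take $2b<c$ and let $t_T-1$ be the right end of an interval. For Theorem 3.1(iii), take $3b<c$, so that the window preceding any $t\in I_{k+1}$ contains $I_{k-1}\cup I_k$.

*Upper bound on $V$.* By Lemma A.3, the relative error is always at most $1+O(\varepsilon)$. As $\mathcal W(f)$ is not empty, $V\le1$. If $c>2b$, the dates of $I_{k+1}$ whose window contains $I_{k-1}\cup I_k$ carry the load $\min(b,c-2b)+O(\varepsilon)$. Thus $V(c)\le(3-c/b)_+$, and we let $b\downarrow1/2$.

*Lower bound on $V$.* The case $c<1$ follows from Theorem 3.1(i), and there is nothing to prove for $c\ge c_*$. Let $1\le c<c_*$, and choose $\eta>0$ such that $g=c_*-c-\eta>0$. Write $F_t=[t-d_{t,T}(c),t]$. The left end of $F_t$ is nondecreasing in $t$.

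Call $t$ *singular* if $\mu_1(\Sigma_{F_t})\le\sqrt\varepsilon$. At any other date, Lemma A.3 gives $\|r\|^2=O(\varepsilon)$, and so the relative error is $1-O(\sqrt\varepsilon)$.

Measure the distance between $t<t'$ by $m((t,t'])$. Group the singular dates into maximal clusters in which successive dates are at distance at most $g$. We claim that, for large $T$, every cluster has diameter at most $c-1+\eta$.

Otherwise there are singular dates $t_0<\dots<t_n$, with successive distances at most $g$, such that
$$c-1+\eta<m((t_0,t_n])\le c_*-1.$$
By discarding intermediate dates, we may assume that $t_i$ and $t_{i+2}$ are more than $g$ apart. Then $n$ is bounded independently of $T$. Let $x_i$ be a unit vector supported in $F_{t_i}$ with $x_i'\Sigma x_i\le\sqrt\varepsilon$.

The smallest interval $I$ containing $F_{t_i}\cup F_{t_{i+1}}$ has load at most $c_*-\eta$. By Lemma A.2(ii), the components of $x_i$ and $x_{i+1}$ orthogonal to the first eigenvector of $\Sigma_I$ have squared norm at most $\sqrt\varepsilon/\kappa$. Hence $x_{i+1}=\pm x_i+o(1)$ in Euclidean norm, and so $x_n=\pm x_0+o(1)$.

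It follows that $x_0$ differs by $o(1)$ from its restriction to $F=F_{t_0}\cap F_{t_n}$. In particular $F$ is not empty. Since $\|\Sigma_{F_{t_0}}\|\le\|K\|+\varepsilon|F_{t_0}|=O(1)$, we get $\mu_1(\Sigma_F)=o(1)$. But
$$m(F)\le c-m((t_0,t_n])<1-\eta,$$
which contradicts Lemma A.2(i). This proves the claim.

Each cluster thus lies in an interval of load at most $c-1+\eta+o(1)$. Successive clusters are separated by non-singular dates of total load at least $g-o(1)$. Therefore $V(c)\ge g/(c_*-1)$. Letting $\eta\to0$ gives $V(c)\ge(c_*-c)/(c_*-1)$, which is the stated bound for both values of $c_*$. ∎

## Appendix C. Bounds of the estimation risk

From now on, constants depend only on $\beta,R,f_-,a_+$.

### C.1. Proof of Lemma 2.2

Let $\ell\ge1$. Apply (2.1) to $(t,\ell)$ and to $(t-\ell,-\ell)$. Both concern the same covariance, so
$$|\gamma(t/T,\ell)-\gamma((t-\ell)/T,\ell)|\le2RT^{-\alpha}.\tag{C.1}$$
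If $\alpha=1$, add $\lfloor T|u-v|/\ell\rfloor$ consecutive instances of (C.1) and let $T\to\infty$. By continuity, $\rho_\ell\le2R$.

For general $\alpha$ and $T_0=1$, the case $|u-v|\ge\ell$ follows from $|\gamma|\le2\pi R$. If $0<v-u<\ell$, write
$$\frac{v-u}\ell=\sum_{j\ge j_0}x_j2^{-j},\qquad x_j\in\{0,1\},\quad x_{j_0}=1.$$
Shift $u$ and $v$ by the same amount, at most $2^{-j_0}$, so that $u\in2^{-j_0}\mathbb Z$. By (M), this changes $\gamma(u,\ell)$ and $\gamma(v,\ell)$ by at most $4\pi R2^{-j_0\alpha}$ each. Now move from $u$ to $v$ by the successive steps $\ell x_j2^{-j}$. Both ends of the $j$th step lie in $2^{-j}\mathbb Z$, so (C.1) applies with $T=2^j$. The total change is at most $2R\sum_{j\ge j_0}2^{-j\alpha}$. Since $2^{-j_0}\le(v-u)/\ell$, the result follows. ∎

### C.2. Proof of the upper bound in Theorem 3.4

By Parseval's identity and (2.1), the squares of any $n$ entries in a row of $\Sigma$ sum to at most $C(1+n\varepsilon^2)$. For a centred Gaussian sequence,
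$$\operatorname{cov}(X_tX_{t-\ell},X_sX_{s-\ell})=\Sigma(t,s)\Sigma(t-\ell,s-\ell)+\Sigma(t,s-\ell)\Sigma(t-\ell,s).$$
The Cauchy–Schwarz inequality then gives $\operatorname{var}\widehat\gamma(\ell)\le C(n_\ell^{-1}+\varepsilon^2)$. The bias of $\widehat\gamma(\ell)$ is $b_\ell+O(\varepsilon)$, where
$$b_\ell=\sum_ih_{n_\ell,i}\{\gamma(1-i/T,\ell)-\gamma(1,\ell)\}.$$

If $M_1\ge M_2$, all bandwidths equal some $n\le M_1$. Up to a fixed factor, the $b_\ell$ are then the Fourier coefficients of $\sum_ih_{n,i}f(1-i/T,\cdot)-f(1,\cdot)$. By Taylor's formula this function is bounded by $C(n/T)^\beta$. Thus
$$\sum_\ell b_\ell^2\le C(n/T)^{2\beta}\le Cd/n.$$

If $M_1<M_2$, Lemma 2.2, or (M) when $\ell=0$, gives
$$b_\ell^2\le C\Big(\frac{n_\ell}{T(\ell+1)}\Big)^{2\alpha}\le\frac C{n_\ell}.$$
Moreover $\sum_{\ell\le d}n_\ell^{-1}\le Cd(T^{-1}+M_2^{-1})$, because $2\alpha/(2\alpha+1)<1$.

In both cases $\mathbb E\sum_{\ell=0}^d(\widehat\gamma(\ell)-\gamma(1,\ell))^2\le Cd/M$. The same bound holds for $\widetilde\gamma$, since the true covariances lie in the convex set on which we project.

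Let $\widetilde\Gamma=(\widetilde\gamma(|i-j|))_{1\le i,j\le d}$, so that $\widetilde\Gamma\succeq2\pi f_-\mathrm{Id}$, and let $(a_0,\dots,a_d)=(1,-\theta_1(d)')$. Subtracting the two Yule–Walker systems gives
$$\big(\widetilde\Gamma(\widetilde\theta-\theta_1(d))\big)_j=\sum_{i=0}^da_i\{\widetilde\gamma(|j-i|)-\gamma(1,j-i)\}.$$
By (3.2), convolution with $a$ has norm at most $a_+$ on $\ell^2$. The upper bound follows. ∎

### C.3. Proof of the lower bound in Theorem 3.4

*Step 1: a packing.* We use a volume bound of the kind proved by Kashin (1980). For $x\in\mathbb R^d$, let $q_x(\lambda)=\sum_{\ell=1}^dx_\ell\cos\ell\lambda$. Let $\Omega$ be the set of $x\in[-1,1]^d$ such that $|q_x|\le\sqrt d$ at $8d$ equally spaced points of the circle. By Bernstein's inequality, $\|q_x\|_\infty\le2\sqrt d$ on $\Omega$.

The set $\Omega$ is an intersection of $9d$ symmetric slabs of half-width at least $1$. By Šidák (1967), the standard Gaussian measure of such an intersection is at least the product of the measures of the slabs. Hence $\Omega$ has volume at least $2^{-9d}$. A ball of radius $r\sqrt d$ has volume at most $(r\sqrt{2\pi e})^d$. So, for a small absolute constant $r>0$, a maximal $r\sqrt d$-separated subset $\Omega_0\subset\Omega$ has at least $16^d$ points.

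*Step 2: the hypotheses.* Put $b=\eta M^{-1/2}$ with $\eta$ a small constant, so that $b\sqrt d\log(ed)\le\eta$. Fix a smooth function $\varphi_0$ supported in $[-1,1]$ with $0\le\varphi_0\le1=\varphi_0(0)$. If $M=\max(M_1,M_2)$, let $\varphi(u)=\varphi_0((u-1)T/M)$. Otherwise let $\varphi\equiv1$. With $f_0=(f_-+R)/2$, define, for $x\in\Omega_0$,
$$f_x(u,\lambda)=f_0\{1+2b\,\varphi(u)q_x(\lambda)\}.$$
We have $|f_x(\cdot,\lambda)-f_0|_\beta\le C\eta$. This is clear for $\varphi\equiv1$. In the other case, $M\ge M_1$ gives $b\sqrt d\,(T/M)^\beta\le\eta$. So (M) holds for small $\eta$.

Let $D_x$ be the Toeplitz matrix with entry $x_{|t-s|}$ for $1\le|t-s|\le d$ and zero elsewhere. Then $\|D_x\|\le4\sqrt d$. For each $N\ge1$, put $\Phi_N=\operatorname{diag}(\varphi(t/N))$, and let $(X_{t,N})_t$ be centred Gaussian with covariance
$$2\pi f_0\Big\{\mathrm{Id}+\frac b2(\Phi_ND_x+D_x\Phi_N)\Big\}.$$
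For $\eta\le1/8$, the perturbation of the identity has norm at most $1/2$, so this is a covariance.

The left side of (2.1) for this row vanishes if $\varphi\equiv1$. Otherwise it is at most
$$Cb\Big(\frac{dT}{MN}\Big)^\alpha\le C\eta N^{-\alpha},$$
because $M\ge M_2$. Thus the array belongs to $\mathcal W(f_x)$, with $T_0=1$.

Let $\theta^x$ be its local vector at $u=1$, and put $a(\lambda)=1-\sum_j\theta^x_je^{ij\lambda}$. Let $\Pi$ be the projection on the frequencies $1,\dots,d$, whose norm on $L^\infty$ is at most $C\log(ed)$. The Yule–Walker equations read $a-1=-\Pi(2bq_xa)$. Hence $\|a-1\|_\infty\le C\eta\|a\|_\infty$, and (3.2) holds for small $\eta$.

In matrix form, $\theta^x=(\mathrm{Id}+bD)^{-1}bx$, where $D$ is the $d\times d$ section of $D_x$. So $\|\theta^x-bx\|\le8\eta\,b\sqrt d$. For small $\eta$, the vectors $\theta^x$, $x\in\Omega_0$, are therefore separated by $rb\sqrt d/2$.

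*Step 3: information.* Suppose that $M=\max(M_1,M_2)$ or $M=T$. Then $\varphi(t/T)\ne0$ for at most $M+1$ dates in $[1,T]$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, the Kullback–Leibler divergence of the sample from Gaussian white noise of variance $2\pi f_0$ is at most half the squared Frobenius norm of the perturbation. This is at most
$$b^2d(M+1)\le2\eta^2d.$$

In the remaining case, $M=T^{2\alpha}$, $\varphi\equiv1$ and $b=\eta T^{-\alpha}$. We then replace the row $N=T$ by this white noise. For small $\eta$ this preserves (2.1), and the divergence is zero.

By Fano's inequality, every procedure for identifying $x\in\Omega_0$ has maximal error probability at least
$$1-\frac{2\eta^2d+\log2}{d\log16}\ge\frac12.$$
Every estimator thus has maximal risk at least $\frac12(rb\sqrt d/4)^2$, which is a constant multiple of $d/M$. ∎
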